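\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[noend,algoruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\er}{er}
\DeclareMathOperator{\sign}{sign}

\title{The Sharp Threshold for Derandomizing Multi-Distribution Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample-optimal algorithms for agnostically learning a class of VC-dimension $d$ on $k$ distributions output randomized predictors. Larsen, Montasser and Zhivotovskiy showed that derandomizing them is NP-hard in general, but easy if the distributions agree on the conditional label distribution of every point. We determine how far this condition can be relaxed. For any constant $\eta>0$ and excess error $k^{-1/2+\eta}\le\eps\le1/2-\eta$, let
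\[
\mu^\star=\KL(\tfrac12+\eps\,\|\,\tfrac12)\big/\ln(k\eps^2).
\]
If the distributions disagree only on points of probability at most $(1-\eta)\mu^\star$, then a deterministic classifier can be learned from $\tilde O((d+k)/\eps^2)$ samples, in polynomial time given an ERM oracle. If they may disagree on points of probability $(1+\eta)\mu^\star$, then the problem is NP-hard. For small $\eps$ it then also requires $\Omega(dk/\eps^2)$ samples, even for improper learners with unlimited time. Computational and statistical efficiency are thus lost abruptly, and at the same point.
\end{abstract}

\section{Introduction}
In multi-distribution learning \cite{BHPQ,HJZ}, a learner may draw samples, in any adaptive order, from $k$ unknown distributions $\cP=\{\cD_1,\dots,\cD_k\}$ over $\cX\times\{-1,1\}$. We take the domain $\cX$ to be finite. Given a class $\cH$ of VC-dimension $d$, the learner should output a classifier $f:\cX\to\{-1,1\}$, not necessarily in $\cH$, with
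\begin{equation}\label{eq:goal}
\er_\cP(f):=\max_i\er_{\cD_i}(f)\le\OPT+\eps,
\end{equation}
where $\er_{\cD}(f)=\Pr_{(x,y)\sim\cD}[f(x)\ne y]$ and $\OPT=\min_{h\in\cH}\er_\cP(h)$. Its sample complexity is the largest total number of samples that it may draw.

Uniform convergence on each distribution separately achieves \eqref{eq:goal} with $O(k(d+\ln k)/\eps^2)$ samples. Peng \cite{Peng} and Zhang et al.\ \cite{Zhang} showed that $\tilde O((d+k)/\eps^2)$ samples suffice if the learner may output a distribution $F$ over $\cH$ and is charged $\max_i\E_{h\sim F}[\er_{\cD_i}(h)]$. Here $\tilde O$ hides factors polylogarithmic in $dk/(\eps\delta)$, where $\delta$ is the failure probability. The algorithm of \cite{Zhang} runs in polynomial time given an oracle for Empirical Risk Minimization (ERM).

Larsen, Montasser and Zhivotovskiy \cite{LMZ} asked whether $F$ can be replaced by a deterministic classifier. Using the hardness of discrepancy minimization \cite{CNN}, they proved that this is NP-hard when $d$, $k$ and $1/\eps$ all grow. They also gave an efficient derandomization, using $\tilde O(k/\eps^2)$ extra samples, for \emph{label-consistent} distributions, meaning that $\cD_i(y\mid x)$ does not depend on $i$. Later work derandomized multicalibration and omniprediction \cite{NR} and multi-group learning \cite{Oko}, where label consistency holds automatically.

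These algorithms use label consistency to deal with points of large probability. Points of very small probability can simply be labeled at random according to $F$, an idea that goes back to the purification theorem of \cite{DWW} and was made quantitative for classifiers in \cite{CGN}. So the algorithm of \cite{LMZ} should tolerate disagreement on sufficiently light points, while their hardness result shows that some disagreement is fatal. We locate the boundary between the two.

\subsection*{Our contributions}
Write $\cD_i(x)$ for the marginal probability of $x$. Call $\cP$ \emph{$\mu$-consistent} if, at every $x$ with $\max_i\cD_i(x)>\mu$, all distributions that give $x$ positive probability have the same $\cD_i(y\mid x)$. Then $\mu=0$ is label consistency and $\mu=1$ is the general problem. Call $\cP$ \emph{$\mu$-light} if $\cD_i(x)\le\mu$ for all $i$ and $x$. Every $\mu$-light family is $\mu$-consistent. Our lower bounds hold already for light families, and our algorithm handles all consistent ones. The threshold is
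\[
\mu^\star=\frac{I(\eps)}{\ln(k\eps^2)},\qquad\text{where}\quad I(\eps)=(\tfrac12+\eps)\ln(1+2\eps)+(\tfrac12-\eps)\ln(1-2\eps).
\]
Throughout the paper, $\eta\in(0,1/4)$ is an arbitrarily small constant, and we assume
\begin{equation}\label{eq:range}
k\ge k_0(\eta)\qquad\text{and}\qquad k^{-1/2+\eta}\le\eps\le\tfrac12-\eta .
\end{equation}
Hidden constants may depend on $\eta$, and $o(\cdot)$ refers to $k\to\infty$, uniformly in $\eps$.

We first show that derandomization is hard just above $\mu^\star$.

\begin{theorem}\label{thm:hard}
Let $\eps=\eps(k)$ be efficiently computable and satisfy \eqref{eq:range}. Let $\cH=\cH_k$ be any classes for which $k$ shattered points can be found in time $k^{O(1)}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no learner with training and evaluation time $k^{O(1)}$ outputs, for every $(1+\eta)\mu^\star$-light $\cP$ and with probability $2/3$, a deterministic classifier satisfying \eqref{eq:goal}. This holds even if $\cP$ is given explicitly.
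\end{theorem}

Unlike the hardness result of \cite{LMZ}, this covers every constant $\eps<1/2$. Our second result shows that, for small $\eps$, the same amount of disagreement destroys sample efficiency. It needs no complexity assumption.

\begin{theorem}\label{thm:samples}
There are $\eps_0,c>0$, depending only on $\eta$, such that the following holds under \eqref{eq:range}. For all $\eps\le\eps_0$ and $d\ge2\log_2k$, there is a class $\cH$ of VC-dimension at most $d$ for which any learner that outputs, for every $(1+\eta)\mu^\star$-light $\cP$ and with probability $2/3$, a deterministic classifier satisfying \eqref{eq:goal} has sample complexity at least $c\,dk/\eps^2$.
\end{theorem}

This matches the uniform convergence bound. Finally, both obstacles disappear just below $\mu^\star$.

\begin{theorem}\label{thm:algo}
There is $\theta>0$, depending only on $\eta$, such that the following holds under \eqref{eq:range}. Let $\cP$ be $(1-\eta)\mu^\star$-consistent and let $F$ be any distribution over classifiers. Algorithm~\ref{alg} draws $\tilde O(k/\eps^2)$ samples and, with probability $1-\delta$, outputs a deterministic classifier $f$ with
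\[
\er_{\cD_i}(f)\le\E_{h\sim F}[\er_{\cD_i}(h)]+(1-\theta)\eps\qquad\text{for all }i.
\]
Given access to $x\mapsto\E_{h\sim F}[h(x)]$, its expected training time and the evaluation time of $f$ are polynomial in $k$ and $\ln(|\cX|/\delta)$.
\end{theorem}

Obtaining $F$ from \cite{Zhang} with precision $\theta\eps$ gives an oracle-efficient learner for \eqref{eq:goal} with $\tilde O((d+k)/\eps^2)$ samples.

\textbf{Discussion of implications.} For $\mu$-light families, the independent rounding analyzed in \cite{LMZ} succeeds, by Hoeffding's inequality and a union bound, when $\mu\le(1-\eta)2\eps^2/\ln k$. If $\eps\to0$ and $\eps=k^{-o(1)}$, then $\mu^\star\sim2\eps^2/\ln k$. In that regime, no method that is efficient in either time or samples can improve even the constant $2$. For constant or polynomially small $\eps$ the bound $2\eps^2/\ln k$ can be beaten, and Theorem~\ref{thm:algo} beats it by the largest factor possible in polynomial time.

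Zhang et al.\ \cite{Zhang} proved an $\Omega(dk/\eps^2)$ lower bound for \emph{proper} learners. It was left open in \cite{LMZ} whether an improper deterministic predictor can be learned sample-efficiently, given unlimited time to aggregate hypotheses. Theorem~\ref{thm:samples} rules this out as soon as the assumption of Theorem~\ref{thm:algo} is slightly weakened. There is no gradual transition: for small $\eps$, the sample complexity passes from $\tilde O((d+k)/\eps^2)$ to $\Omega(dk/\eps^2)$ while $\mu$ changes by a factor $1+O(\eta)$.

We do not determine the threshold when $k\eps^2\le k^{o(1)}$, nor the exact statistical threshold for a fixed $\eps$. The constants $\eps_0$ and $c$ in our proof decay quickly as $\eta\to0$.

\section{Hardness above the threshold}\label{sec:hard}
We first record a formula. By Taylor's theorem, the Kullback--Leibler divergence of a random sign of mean $\nu+\Delta$ from one of mean $\nu$ is
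\begin{equation}\label{eq:kl}
\Delta^2\int_0^1\frac{1-v}{1-(\nu+\Delta v)^2}\,dv .
\end{equation}
For $\nu=0$ and $\Delta=2\eps$ this equals $I(\eps)$. Hence $I(\eps)/\eps^2$ extends to a continuous function on $[0,1/2]$ with values in $[2,3]$.

Both lower bounds replace a heavy point by a block of many light points. The difficulty is that a classifier can then imitate a randomized prediction by labeling half of the block each way. We prevent this with random sets, in the spirit of Erd\H{o}s's construction of hypergraphs that are not 2-colorable \cite{Erdos}.

In this section and the next, $\mu=(1+\eta)\mu^\star$. Given an even constant $g$, let $w$ be a multiple of $g$ with $1/\mu\le w\le1/\mu+2g$, and let
\[
M=\lceil\ln^2k\rceil,\qquad K=\lfloor k^{1-\eta^2/2}\rfloor .
\]
By \eqref{eq:range} we have $k\eps^2\ge k^{2\eta}$, so $\eps^2w=\Theta(\ln k)$ and $w=O(k^{1-2\eta}\ln k)$. A \emph{block} is a set of $wM/g$ points. A \emph{test} on $g$ disjoint blocks is a set $S$ consisting of $w/g$ points from each. It defines two $\mu$-light distributions $\cD_S^+$ and $\cD_S^-$, which are uniform on $S$ with constant label $1$ and $-1$ respectively. Writing $f(S)=\sum_{x\in S}f(x)$, we have
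\begin{equation}\label{eq:test}
\max\{\er_{\cD_S^+}(f),\er_{\cD_S^-}(f)\}=\frac12+\frac{|f(S)|}{2w}.
\end{equation}
Let $u_1,\dots,u_g$ be the averages of $f$ on the blocks, with positive and negative parts $u_j^+,u_j^-\ge0$. We say that $f$ is \emph{$\gamma$-split} if $\sum_ju_j^+>\gamma g$ and $\sum_ju_j^->\gamma g$.

\begin{lemma}\label{lem:tests}
There is $\gamma=\gamma(\eta)\in(0,1)$ such that the following holds for every even $g$ and all $k$ large enough in terms of $\eta$ and $g$. Draw $K$ independent uniformly random tests on $g$ blocks. With probability at least $1-k^{-2}$, every classifier $f$ with $|f(S)|\le2\eps w$ for all $K$ tests is $\gamma$-split.
\end{lemma}

It is important that $\gamma$ does not depend on $g$. This lets us reduce from the following result of Austrin, Guruswami and H{\aa}stad.

\begin{theorem}[\cite{AGH}]\label{thm:agh}
For every fixed even $g\ge4$, it is NP-hard to distinguish $(g-1)$-uniform hypergraphs that have a coloring by $\pm1$ in which every edge sums to $1$ or $-1$, from those in which every coloring by $\pm1$ has a monochromatic edge.
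\end{theorem}

We give the reduction first and then prove the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix an even $g\ge\max\{4,1/\gamma\}$. Given a $(g-1)$-uniform hypergraph with $n$ vertices and edges in total, let $k=\max\{k_0,(2n)^{\lceil2/\eta^2\rceil}\}$, so that $2n\le k^{\eta^2/2}$. Give every vertex and every edge its own block of shattered points. This uses $nwM/g\le k$ points. For each edge, draw $K$ random tests on the $g$ blocks belonging to the edge and its vertices. Let $\cP$ consist of $\cD_S^+$ and $\cD_S^-$ for all tests $S$. These are at most $2nK\le k$ distributions, and we repeat one of them to get exactly $k$.

Run the learner to obtain $f$. Color a vertex $1$ if $f$ has positive average on its block, and $-1$ otherwise. Accept if no edge is monochromatic. This takes polynomial time and never accepts in the second case of Theorem~\ref{thm:agh}.

In the first case, label each vertex block by its color in the promised coloring, and each edge block by the minority color of that edge. Every test then sums to $0$. Since the points are shattered, \eqref{eq:test} gives $\OPT=1/2$. With probability at least $2/3-n/k^2\ge1/2$, the learner succeeds and the conclusion of Lemma~\ref{lem:tests} holds for all edges. By \eqref{eq:test}, $f$ is then $\gamma$-split on the blocks of every edge, so $\sum_ju_j^+>1$ and $\sum_ju_j^->1$. The edge's own block contributes at most $1$ to each sum. Hence the edge has a vertex with positive average and a vertex with negative average, and we accept. Repeating the procedure puts an NP-hard problem in BPP.
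\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
Fix an $f$ that is not $\gamma$-split. Replacing $f$ by $-f$ if needed, assume $\sum_ju_j\ge0$, so that $\sum_ju_j^-\le\gamma g$. We bound from below the probability that one random test has $f(S)>2\eps w$.

Generate $S$ by randomly partitioning each block into $w/g$ groups of $M$ points and then picking one random point from each group. By Hoeffding's inequality for sampling without replacement, with probability at least $1-we^{-M\gamma^2/2}\ge1/2$ no group's average is more than $\gamma$ below that of its block. Fix such a partition. Now $f(S)$ is a sum of $w$ independent signs whose means $\nu_l$ satisfy $\sum_l\nu_l\ge0$ and $\sum_l\nu_l^-\le2\gamma w$. Let $A$ be the event that the sum exceeds $2\eps w$.

Moving positive means towards zero only makes $A$ less likely, so we may assume $\sum_l\nu_l=0$. Call the resulting product measure $P$. Since $\sum_l|\nu_l|\le4\gamma w$, at least $(1-4\sqrt\gamma)w$ of the means have $|\nu_l|\le\sqrt\gamma$. Let $P'$ be the product measure in which each of these is raised by $\Delta=2\eps/(1-5\sqrt\gamma)$.

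For such a coordinate, $\nu_l+\Delta v$ is within $O(\sqrt\gamma)$ of $2\eps v\le1-2\eta$ for all $v\in[0,1]$. Thus, if $\gamma$ is small enough in terms of $\eta$ alone, $P'$ is well defined and \eqref{eq:kl} gives
\[
\KL(P'\,\|\,P)\le(1+\eta/4)\,wI(\eps).
\]
Under $P'$ the sum has mean at least $2\eps w(1+\sqrt\gamma)$ and variance at most $w$. By Chebyshev's inequality, $P'(A)\ge1-1/(4\gamma\eps^2w)=1-o(1)$. The data processing inequality gives $P'(A)\ln(1/P(A))\le\KL(P'\,\|\,P)+\ln2$. Since $wI(\eps)\to\infty$, we get
\[
\ln\frac1{P(A)}\le(1+\eta/3)\,wI(\eps)\le\frac{1+\eta/3}{1+\eta}\ln(k\eps^2)+O(1)\le(1-\eta/3)\ln(k\eps^2)+O(1).
\]
So one test catches $f$ with probability $\Omega((k\eps^2)^{-1+\eta/3})=\Omega(\eps^{-2}k^{-1+2\eta^2/3})$, and all $K$ tests miss it with probability $\exp(-\Omega(\eps^{-2}k^{\eta^2/6}))$. There are only $2^{wM}=\exp(O(\eps^{-2}\ln^3k))$ labelings of the blocks, and a union bound finishes the proof.
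\end{proof}

\section{Sample complexity above the threshold}\label{sec:samples}
We now prove Theorem~\ref{thm:samples}. As in the lower bound for proper learning \cite{Zhang}, we hide a good hypothesis in one of $\Theta(k)$ groups, each of which takes $\Omega(d/\eps^2)$ samples to inspect. The new task is to force an arbitrary classifier to commit to a group. Lemma~\ref{lem:tests} only forces its block averages to be $\gamma$ away from zero, which still lets it imitate a mixture of about $1/\gamma$ hypotheses. Moreover, we can afford to test far fewer blocks than there are groups. We therefore index the groups by bivariate polynomials and decode the classifier with a row-versus-column test, as in low-degree testing \cite{AS} with small agreement \cite{RS}.

Call $\E_{\cD}[yf(x)]=1-2\er_\cD(f)$ the \emph{correlation} of $f$ with $\cD$. Take $g=2$, let $\gamma$ be as in Lemma~\ref{lem:tests}, and set
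\[
r=\lceil10/\eta^2\rceil,\qquad\kappa=\gamma^2/16,\qquad c_0=\kappa^r\gamma/8,\qquad\eps_0=c_0/16 .
\]
Let $\rho=4\eps/c_0\le1/4$ and $\lambda=1-\rho-\eps\ge1/2$.

\paragraph{The class.}
Let $q$ be the largest power of two with $q^{r^2}\le k/2$. Let $\cB$ be the set of bivariate polynomials over $\mathbb F_q$ of degree less than $r$ in each variable, so $|\cB|=q^{r^2}=\Theta(k)$. A \emph{view} is one of the following maps on $\cB$, for $\alpha,\beta\in\mathbb F_q$:
\[
\mathrm{row}_\alpha(B)=B(\alpha,\cdot),\qquad\mathrm{col}_\beta(B)=B(\cdot,\beta),\qquad\mathrm{cross}_{\alpha,\beta}(B)=(B(\alpha,\cdot),B(\cdot,\beta)).
\]
Identify the values that a view $V$ takes on $\cB$ with $1,\dots,N_V$, where $N_V\le q^{2r}$. For $0\le j\le N_V$, define the \emph{feature} $\phi_{V,j}(B)$ to be $1$ if $V(B)\le j$ and $-1$ otherwise. There are $O(q^{2r+2})=O(k^{3/r})$ features. A \emph{literal} is a feature or its negation.

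The domain consists of two blocks $X_\phi^+,X_\phi^-$ for each feature $\phi$, one more block $X_0$, and the set $Y=\mathbb F_2^n$ with $n=\lceil d/2\rceil$. For $B\in\cB$ and $\sigma\in\mathbb F_2^n$, the hypothesis $h_{B,\sigma}$ equals $\pm\phi(B)$ on $X_\phi^\pm$, equals $1$ on $X_0$, and equals $\chi_\sigma(x)=(-1)^{\sigma\cdot x}$ on $Y$. The class $\cH$ of these hypotheses has size at most $(k/2)2^n\le2^d$, and hence VC-dimension at most $d$.

Let $\cE_\phi$ be uniform on $X_\phi^+\cup X_\phi^-$, with label $\pm1$ on $X_\phi^\pm$, and let $\cE_{-\phi}$ have the opposite labels. For a literal $\phi$, write $f[\phi]$ for the correlation of $f$ with $\cE_\phi$. Define
\[
\pi_f(V,j)=\frac{f[\phi_{V,j}]-f[\phi_{V,j-1}]}2,\qquad s_f(B)=\frac1q\sum_{\beta\in\mathbb F_q}\pi_f(\mathrm{col}_\beta,\mathrm{col}_\beta(B)).
\]
For $h=h_{B,\sigma}$ we have $h[\phi]=\phi(B)$ and $\pi_h(V,j)=\mathbf 1\{V(B)=j\}$. Thus $s_h(B)=1$. Two distinct polynomials share fewer than $r$ columns, so $s_h(B')\le r/q$ for $B'\ne B$.

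\paragraph{The distributions.}
There are three types.
\begin{itemize}
\item[(a)] For each feature $\phi$, fix $K$ tests on $X_\phi^+,X_\phi^-$ that satisfy the conclusion of Lemma~\ref{lem:tests}. Include $\cD_S^+$ and $\cD_S^-$ for each.
\item[(b)] For each nonempty list $\phi_1,\dots,\phi_\ell$ of at most four literals with $\sum_j\phi_j(B)\ge0$ for all $B\in\cB$, include the uniform mixture of $\cE_{\phi_1},\dots,\cE_{\phi_\ell}$.
\item[(c)] For each $B\in\cB$, include the following distribution $\cD_B$. With probability $\rho$, pick a random $\beta$, let $V=\mathrm{col}_\beta$ and $j=V(B)$, and sample from the uniform mixture of $\cE_{\phi_{V,j-1}}$ and $\cE_{-\phi_{V,j}}$. With probability $\eps$, return a uniform point of $X_0$ with label $1$. With probability $\lambda$, return a uniform point of $Y$ with a uniformly random label.
\end{itemize}
There are $O(Kk^{3/r})=o(k)$ distributions of type (a), $O(k^{12/r})=o(k)$ of type (b), and at most $k/2$ of type (c). Repeat one of type (a) to get exactly $k$, and call this family $\cP_0$. The family $\cP_{B,\sigma}$ is the same, except that in $\cD_B$ the label of $x\in Y$ has mean $(\rho/\lambda)\chi_\sigma(x)$. All marginals are mixtures of uniform distributions on at least $w$ points, since $|Y|\ge k\ge w$. So all these families are $\mu$-light.

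\paragraph{Analysis.}
The next lemma says that types (a) and (b) force a commitment.

\begin{lemma}\label{lem:decode}
If $f$ has correlation at least $-2\eps$ with all distributions of types (a) and (b), then $s_f(B)\ge c_0$ for some $B\in\cB$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Consider $\cP_{B,\sigma}$. The hypothesis $h_{B,\sigma}$ has correlation $0$ with type (a) and at least $0$ with type (b). Its correlation with $\cD_B$ is $-\rho+\eps+\rho>0$. Its correlation with any other $\cD_{B'}$ is at least $\eps-\rho r/q$, which is nonnegative once $q\ge4r/c_0$. Hence $\OPT\le1/2$, and an $f$ satisfying \eqref{eq:goal} has correlation at least $-2\eps$ with every distribution.

For $B'\ne B$, the correlation of $f$ with $\cD_{B'}$ is at most $\eps-\rho s_f(B')$. So a successful $f$ has $s_f(B')\le3\eps/\rho<c_0$. By Lemma~\ref{lem:decode}, $B$ is then the unique maximizer of $s_f$. A learner with sample complexity $m$ therefore gives a procedure that draws at most $m$ samples and, on each $\cP_{B,\sigma}$, names $B$ with probability at least $2/3$.

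Let $m_0=\lfloor n\ln2/(2\rho^2)\rfloor$. Let $A_B$ be the event that the procedure requests more than $m_0$ samples from $\cD_B$ or names $B$. Think of each distribution as supplying a sequence of samples drawn in advance. Then $A_B$ is determined by the procedure's coins, the sequences of the other distributions, and the first $m_0$ samples $(x_l,y_l)$ of $\cD_B$. On this data, the likelihood ratio of $\cP_{B,\sigma}$ to $\cP_0$ is
\[
\Lambda_\sigma=\prod_{l\le m_0:\,x_l\in Y}\bigl(1+(\rho/\lambda)\,y_l\chi_\sigma(x_l)\bigr).
\]
Write $\E_0$ and $\Pr_0$ for expectation and probability under $\cP_0$. By orthogonality of parities, $\E_0[\Lambda_\sigma\Lambda_{\sigma'}]=1$ for $\sigma\ne\sigma'$, while $\E_0[\Lambda_\sigma^2]=(1+\rho^2/\lambda)^{m_0}\le2^n$. So the average $\Lambda=2^{-n}\sum_\sigma\Lambda_\sigma$ has $\E_0[\Lambda^2]\le2$. By Cauchy--Schwarz,
\[
2/3\le\E_0[\Lambda\mathbf 1_{A_B}]\le\sqrt{2\,{\Pr}_0[A_B]},
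\]
and thus $\Pr_0[A_B]\ge2/9$ for every $B$. In any run, at most $1+m/(m_0+1)$ of the events $A_B$ occur. Taking expectations gives $m\ge(m_0+1)(2|\cB|/9-1)=\Omega(dk/\eps^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
By type (a) and \eqref{eq:test}, $f$ is $\gamma$-split on $X_\phi^+,X_\phi^-$ for every feature $\phi$. So one block has average above $2\gamma$ and the other below $-2\gamma$, and in particular $|f[\phi]|\ge\gamma$. By type (b), for any list of at most four literals,
\begin{equation}\label{eq:local}
\sum_j\phi_j(B)\ge0\ \text{ for all }B\quad\Longrightarrow\quad\sum_jf[\phi_j]\ge-8\eps .
\end{equation}
In particular $f[\phi_{V,j}]\ge f[\phi_{V,i}]-8\eps$ for $i\le j$, and $\pi_f\ge-4\eps$. Note that $8\eps\le\gamma/2$.

Fix a view $V$. The literals $-\phi_{V,0}$ and $\phi_{V,N_V}$ are identically $1$. By \eqref{eq:local} and $|f[\phi]|\ge\gamma$, the sequence $f[\phi_{V,j}]$ starts at or below $-\gamma$ and ends at or above $\gamma$. It never enters $(-\gamma,\gamma)$, so $\pi_f(V,j)\ge\gamma$ for some $j$.

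Let $\mathcal L(V)=\{j:\pi_f(V,j)\ge\gamma/2\}$. The sequence rises by at least $\gamma$ at each element of $\mathcal L(V)$, and falls by at most $8\eps\le\gamma/2$ between consecutive elements. Since it stays in $[-1,1]$, we have $|\mathcal L(V)|\le4/\gamma$.

Now fix $\alpha,\beta$ and a value $(R,Q)$ of $\mathrm{cross}_{\alpha,\beta}$ with $\pi_f\ge\gamma$. This value comes from a polynomial in $\cB$, so $R(\beta)=Q(\alpha)$. The nonnegative function
\[
B\mapsto2\cdot\mathbf 1\{\mathrm{row}_\alpha(B)=R\}-2\cdot\mathbf 1\{\mathrm{cross}_{\alpha,\beta}(B)=(R,Q)\}
\]
is a sum of four literals. By \eqref{eq:local}, $\pi_f(\mathrm{row}_\alpha,R)\ge\gamma-4\eps$, so $R\in\mathcal L(\mathrm{row}_\alpha)$. Likewise $Q\in\mathcal L(\mathrm{col}_\beta)$.

Pick $R_\alpha\in\mathcal L(\mathrm{row}_\alpha)$ and $Q_\beta\in\mathcal L(\mathrm{col}_\beta)$ uniformly and independently for all $\alpha$ and $\beta$. Say that $\alpha$ and $\beta$ \emph{agree} if $R_\alpha(\beta)=Q_\beta(\alpha)$. Each pair agrees with probability at least $(\gamma/4)^2=\kappa$. Fix a choice for which at least a $\kappa$ fraction of the pairs agree.

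We finish with the counting argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}. For independent uniform $\alpha_1,\dots,\alpha_r$, the expected fraction of $\beta$ that agree with all of them is at least $\kappa^r$, by convexity. Two of the $\alpha_l$ coincide with probability at most $r^2/q\le\kappa^r/2$. So there are distinct $\alpha_1,\dots,\alpha_r$ for which this fraction is at least $\kappa^r/2$. By interpolation, there is $B\in\cB$ with $B(\alpha_l,\cdot)=R_{\alpha_l}$ for all $l$. If $\beta$ agrees with every $\alpha_l$, then $B(\cdot,\beta)$ and $Q_\beta$ coincide at $r$ points and are therefore equal. Hence
\[
s_f(B)\ge\frac{\kappa^r}2\cdot\frac\gamma2-4\eps=2c_0-4\eps\ge c_0.\qedhere
\]
\end{proof}

\section{Deterministic learner below the threshold}\label{sec:algo}
In this section $\mu=(1-\eta)\mu^\star$. Let $a_i(x)=\cD_i(x,1)-\cD_i(x,-1)$ and $\bar f(x)=\E_{h\sim F}[h(x)]$. The error of $f$ on $\cD_i$ exceeds that of $F$ by $\ip{a_i}{\bar f-f}/2$, so our goal is $\ip{a_i}{\bar f-f}\le2(1-\theta)\eps$.

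We begin with the ideas. As in \cite{LMZ}, points that are clearly heavy and biased receive their majority label, and the rest are rounded. As in \cite{NR}, we use confidence widths that scale with the frequency of a point. Reaching $\mu^\star$ takes two changes to the rounding.

First, we bias the rounding away from zero. This makes its upper tail bound as good as that of fair coins, so that each distribution fails with probability at most about $e^{-I(\eps)/\mu}$. Second, we avoid the union bound. The value $\mu^\star$ solves $ke^{-I(\eps)/\mu^\star}=\eps^{-2}$, and $\eps^{-2}$ failing distributions are few enough to be protected individually. We round by a random walk that freezes a distribution's error when it reaches its limit, as in the proof by Lovett and Meka \cite{LM} of Spencer's theorem \cite{Spencer}. The walk uses the sub-isotropic steps of Bansal and Garg \cite{BG,Bansal}, which we analyze with an arbitrarily small loss in the tail exponent.

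By uniform continuity of $I(\eps)/\eps^2$, we can fix $\theta\in(0,1/4)$ and $p\in(0,1)$, depending only on $\eta$, such that $\eps'=(1-2\theta)\eps$ satisfies
\begin{equation}\label{eq:p}
p\,I(\eps')\ge(1-\eta)I(\eps).
\end{equation}
Let $t=\operatorname{artanh}(2\eps')$. Then $t=O(1)$ and $I(\eps')=2\eps't-\ln\cosh t$. For $u\in[-1,1]$, let $\psi(u)$ be the point of $[-1,1]$ nearest to $ut/\tanh t$. The two changes are captured by the following lemmas.

\begin{lemma}\label{lem:tilt}
Let $u\in[-1,1]$ and let $Z$ be a random sign of mean $\psi(u)$. Then $\E[e^{bt(u-Z)}]\le(\cosh t)^{|b|}$ for all $b\in[-1,1]$, and $t\,|u-\psi(u)|\le\ln\cosh t$.
\end{lemma}

For an affine function $\ell$ on $\mathbb R^N$ and $y\in[-1,1]^N$, let $\Phi_\ell(y)=\E[e^{\ell(Z)}]$, where $Z$ is a vector of independent signs with mean $y$.

\begin{lemma}\label{lem:walk}
Fix constants $p\in(0,1)$ and $t_0\ge1$. Let $y^0\in[-1,1]^N$, $k\ge2$ and $1\le s\le k$. Let $\ell_1,\dots,\ell_k$ be affine functions whose linear coefficients have absolute value at most $t\le t_0$, and suppose $\Phi_{\ell_i}(y^0)^p\le s/k$ for all $i$. In expected polynomial time one can sample $z\in\{-1,1\}^N$ such that
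\begin{itemize}
\item[(i)] $\ell_i(z)\le O(t\sqrt{s\ln k})$ for all $i$, always;
\item[(ii)] $\Pr[\ip{e}{y^0-z}>u\|e\|_2]\le4\exp(-pu)$ for every fixed $e\in\mathbb R^N$ and $u>0$.
\end{itemize}
\end{lemma}

Part (ii) is what allows us to run the walk on empirical estimates of the $a_i$.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{Sample access to $\cP$, a distribution $F$ over classifiers, and $\eps,\delta$.}
\KwResult{A classifier $f:\cX\to\{-1,1\}$.}
Let $L=\ln(k/\delta)$, $m=\lceil L^5/\eps^2\rceil$, and $\tau=C\sqrt{L/m}$ for a large constant $C$. Let $y^0=\psi\circ\bar f$.\;
Draw $m$ samples from each $\cD_i$. Let $\hat\cD_i$ and $\hat a_i$ be the empirical versions of $\cD_i$ and $a_i$, and let $W_i(x)=\tau\hat\cD_i(x)^{1/2}+\tau^2$.\;
Let $T$ be the set of $x$ with $|\hat a_i(x)|>\mu+W_i(x)$ for some $i$. For $x\in T$, set $f(x)=\sign(\hat a_i(x))$ for such an $i$.\;
Let $J$ be the set of sampled points outside $T$. Let $b_i(x)$ be $\hat a_i(x)$ clipped to $[-\mu,\mu]$ for $x\in J$, and $0$ elsewhere. For $z\in\mathbb R^J$, let $G_i(z)=\ip{\hat a_i}{\bar f-y^0}+\ip{b_i}{y^0-z}$.\;
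Choose $f$ on $J$ by Lemma~\ref{lem:walk}, starting from $y^0$ restricted to $J$, with $\ell_i=(t/\mu)(G_i-2\eps')$ and $s=\eps^{-2}$.\;
For each unsampled $x$, let $f(x)$ be an independent sign of mean $y^0(x)$.\;
\Return{$f$}
\caption{\textsc{ThresholdRounding}$(\cP,F,\eps,\delta)$}\label{alg}
\end{algorithm}

\paragraph{Analysis.}
We derive the theorem from the two lemmas and then prove them.

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
We use the relative deviation bound of Vapnik and Chervonenkis (see \cite[Section~5.1]{BBL}). For a family of sets of VC-dimension $1$, with probability $1-\delta/(4k)$, every set with empirical frequency $\hat P$ in $m$ samples has true probability within $O((\hat PL/m)^{1/2}+L/m)$ of $\hat P$. Here we used $\ln(km/\delta)=O(L)$. Applied to the singletons of $\cX\times\{-1,1\}$, it shows that with probability $1-\delta/4$,
\begin{equation}\label{eq:conf}
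|a_i(x)-\hat a_i(x)|\le W_i(x)\qquad\text{for all $i$ and $x$.}
\end{equation}
Assume this holds.

If $x$ is put in $T$ because of $i$, then $\cD_i(x)\ge|a_i(x)|>\mu$ and $f(x)=\sign(a_i(x))$. By $\mu$-consistency, $a_j(x)f(x)=|a_j(x)|$ for every $j$, so $a_j(x)(y^0(x)-f(x))\le0$. Let $e_i$ equal $a_i-b_i$ outside $T$ and $0$ on $T$. Then
\begin{equation}\label{eq:split}
\ip{a_i}{\bar f-f}\le\ip{a_i-\hat a_i}{\bar f-y^0}+G_i(f)+\ip{e_i}{y^0-f}.
\end{equation}
We bound the three terms in turn.

The function $\bar f-y^0$ is bounded and does not depend on the samples. By Hoeffding's inequality, with probability $1-\delta/4$ the first term is $O(\sqrt{L/m})=o(\eps)$ for all $i$.

For the second term, write $G_i(z)=\ip{\hat a_i-b_i}{\bar f-y^0}+\ip{b_i}{\bar f-z}$. Since $b_i(x)$ lies between $0$ and $\hat a_i(x)$, we have $\|\hat a_i-b_i\|_1+\|b_i\|_1=\|\hat a_i\|_1\le1$. Apply the second claim of Lemma~\ref{lem:tilt} to the first inner product, and the first claim, with $b=b_i(x)/\mu$, to each coordinate of the second. This gives
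\[
\Phi_{\ell_i}(y^0)\le e^{-2\eps't/\mu}(\cosh t)^{1/\mu}=e^{-I(\eps')/\mu}.
\]
By \eqref{eq:p}, $\Phi_{\ell_i}(y^0)^p\le e^{-I(\eps)/\mu^\star}=\eps^{-2}/k$. The linear coefficients of $\ell_i$ have absolute value at most $t$, so Lemma~\ref{lem:walk} applies. As $\mu=O(\eps^2/\ln k)$, part (i) gives
\[
G_i(f)\le2\eps'+O(\mu\sqrt{\ln k}/\eps)=2\eps'+o(\eps).
\]

For the third term, a point $x\notin T$ that occurs in the sample from $\cD_i$ has $|e_i(x)|\le2W_i(x)$, by \eqref{eq:conf} and the definition of $T$. There are at most $m$ such points. Any other $x\notin T$ has $|e_i(x)|=|a_i(x)|\le\tau^2$, and $\|a_i\|_1\le1$. Hence
\[
\|e_i\|_2^2\le8\tau^2+8m\tau^4+\tau^2=O(L^2/m).
\]
The vector $e_i$ is fixed before the rounding starts. Apply Lemma~\ref{lem:walk}(ii) on $J$ and Hoeffding's inequality on the unsampled points. With probability $1-\delta/2$, the third term is at most $O(L\|e_i\|_2)=O(L^2/\sqrt m)=o(\eps)$ for all $i$.

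With probability $1-\delta$, the right side of \eqref{eq:split} is thus at most $2\eps'+o(\eps)\le2(1-\theta)\eps$ for all $i$. The time bounds are shown in Section~\ref{sec:time}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
First let $b=\pm1$. If $\psi(u)=ut/\tanh t$, then
\[
\E[e^{bt(u-Z)}]=e^{btu}(\cosh t-b\psi(u)\sinh t)=e^{btu}(1-btu)\cosh t\le\cosh t .
\]
Otherwise we may assume by symmetry that $Z=1$ and $tu\ge\tanh t$. Then
\[
e^{bt(u-Z)}\le e^{t-tu}=e^{-tu}(1+\tanh t)\cosh t\le\cosh t .
\]
Both claims follow from the case $b=\pm1$ by Jensen's inequality, applied to the concave functions $v\mapsto v^{|b|}$ and $\ln v$.
\end{proof}

For the walk we need the following result.

\begin{theorem}[{\cite{BG}; see \cite[Theorem~2.5]{Bansal}}]\label{thm:bg}
Let $p'\in(0,1)$ and let $\mathcal W\subseteq\mathbb R^n$ be a subspace of dimension less than $(1-p')n$. There is a nonzero positive semidefinite matrix $U$, computable by semidefinite programming, whose kernel contains $\mathcal W$ and which satisfies $p'U\preceq\operatorname{diag}(U)$.
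\end{theorem}

Choose a vector from an orthonormal eigenbasis of $U$ with probability proportional to its eigenvalue, and give it a random sign. The result is a symmetric random unit vector $v$, orthogonal to $\mathcal W$, with
\begin{equation}\label{eq:iso}
p'\,\E[\ip{c}{v}^2]\le\E\Bigl[\sum_jc_j^2v_j^2\Bigr]\qquad\text{for all }c\in\mathbb R^n.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Let $p'=(1+p)/2$. Fix $\beta\in(0,1/4]$ with $(1+\beta)p/p'\le(1-\beta)^2$, and let $\zeta=\beta e^{-2t_0}/N$. Start at $y=y^0$. Call coordinate $j$ \emph{alive} if $|y_j|<1-\zeta$, and call $i$ \emph{frozen} if $\ell_i(y)\ge0$.

While the number of frozen indices is less than $1-p'$ times the number of alive coordinates, replace $y$ by $y+\zeta v$. Here $v$ satisfies \eqref{eq:iso}, is supported on the alive coordinates, and is orthogonal to the gradients of the frozen $\ell_i$. When this stops, round $y$ to a vector $z$ of independent signs with mean $y$. The walk stays in the cube, and each step increases $\|y\|_2^2$ by $\zeta^2$ in expectation. So the expected number of steps is at most $N/\zeta^2$.

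We claim that $\Phi_\ell(y)^p$ is a supermartingale for every affine $\ell$ whose linear coefficients satisfy $|c_j|\le t_0$. Since $\Phi_\ell(y)=e^{\ell(0)}\prod_j(\cosh c_j+y_j\sinh c_j)$, a step multiplies $\Phi_\ell$ by $\prod_j(1+\xi_j)$, where
\[
\xi_j=\frac{\zeta v_j\sinh c_j}{\cosh c_j+y_j\sinh c_j},\qquad\sum_j|\xi_j|\le e^{2t_0}\zeta\sqrt N\le\beta .
\]
Let $A=p^2(\sum_j\xi_j)^2/2$ and $B=p(1-\beta)\sum_j\xi_j^2/2$, both of which lie in $[0,\beta]$. We have $\ln(1+\xi)\le\xi-(1-\beta)\xi^2/2$ for $|\xi|\le\beta$. Averaged over the sign of $v$, the step therefore multiplies $\Phi_\ell^p$ by at most
\[
\cosh\Bigl(p\sum_j\xi_j\Bigr)e^{-B}\le e^{A-B}\le1+(A-B)+(A-B)^2\le1+(1+\beta)A-(1-\beta)B .
\]
By \eqref{eq:iso} and the choice of $\beta$, we have $(1+\beta)\E[A]\le(1-\beta)\E[B]$. This proves the claim.

By Jensen's inequality, $\Phi_{\ell_i}(y)\ge e^{\ell_i(y)}$. Thus $\ell_i(y^0)\le0$. A step changes $\ell_i$ by at most $t\zeta\sqrt N\le t$, and does not change it once $i$ is frozen, so $\ell_i(y)\le t$ throughout. A frozen $i$ has $\Phi_{\ell_i}(y)\ge1$. By optional stopping, the expected number of frozen indices at the end is at most $\sum_i\Phi_{\ell_i}(y^0)^p\le s$. With probability at least $3/4$, the walk therefore ends with at most $4s/(1-p')$ alive coordinates.

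In the final rounding, with probability at least $1-N\zeta/2\ge7/8$, every coordinate that is not alive is rounded to its sign. This changes each $\ell_i$ by at most $tN\zeta\le t$. If there are $O(s)$ alive coordinates, then by Hoeffding's inequality, with probability at least $7/8$, rounding them changes every $\ell_i$ by $O(t\sqrt{s\ln k})$. So one run satisfies (i) with probability at least $1/2$. We repeat independent runs until (i) holds.

For (ii), let $\|e\|_2=1$ and $\ell(z)=\ip{e}{y^0-z}$. In one run, Jensen's inequality, the claim, and Hoeffding's lemma give
\[
\E[\exp(p\ell(z))]\le\E[\Phi_\ell(y)^p]\le\Phi_\ell(y^0)^p\le\exp(1/2)\le2 .
\]
By Markov's inequality, $\Pr[\ell(z)>u]\le2\exp(-pu)$. The output is distributed as one run conditioned on (i), which at most doubles this probability.
\end{proof}

\subsection{Storage and running time}\label{sec:time}
Steps 1 to 5 of Algorithm~\ref{alg} only need $y^0$ on the at most $km$ sampled points. They take expected polynomial time, where, as in \cite{BG,Bansal}, we count solving a semidefinite program as a polynomial time operation. Recall also that $1/\eps\le\sqrt k$.

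For step 6 we use the hashing method of \cite[Section~3.1]{LMZ}. Store a random polynomial of degree $2\lceil L\rceil-1$ over a prime field with more than $|\cX|+k$ elements, and obtain $f(x)$ by comparing its value at $x$ with a threshold determined by $y^0(x)$. The labels are then $2\lceil L\rceil$-wise independent, with means within $2/k$ of $y^0(x)$.

The analysis used step 6 only to bound $\ip{e_i}{y^0-f}$ on the unsampled points. There $e_i=a_i$, so the change in means costs at most $2/k=o(\eps)$. The central moment of order $2\lceil L\rceil$ is the same as under full independence, namely at most $O(\sqrt L\,\|e_i\|_2)^{2\lceil L\rceil}$. By Markov's inequality, the deviation is $O(\sqrt L\,\|e_i\|_2)$ except with probability $e^{-2L}\le\delta/(4k)$, as required. The classifier is thus described by $F$, at most $km$ labeled points and one hash function, and it can be evaluated in polynomial time.

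\end{document}
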